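# Sharpening with Few Responses per Prompt: The Price of Off-Policy Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpening fine-tunes a language model toward its own most likely responses. Huang et al. (2024) analyzed a supervised method that draws many responses per prompt, and a DPO method that draws two but pays $\gamma^{-2}$ for a likelihood margin $\gamma$. They left open whether this price is necessary.

We determine the cost of sharpening with a fixed number of responses per prompt. We assume that the most likely response is unique, that the base model has coverage $C$, and that a finite class $\Pi$ contains a sharpened model. With two responses per prompt and no margin, the number of prompts needed for expected error $\epsilon$ is

- $\Theta(C^3\log|\Pi|/\epsilon^4)$ if only the better response is kept;
- $\Theta(C^2\log|\Pi|/\epsilon^3)$ for the best algorithm that samples from the base model;
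- $O(C\log|\Pi|/\epsilon^2)$ if one of the two responses comes from the model being trained.

These are special cases of minimax rates for every group size $N\ge2$, margin and approximation error, tight up to constants or one logarithm. In particular, for offline algorithms with two responses per prompt and $\gamma\ge\sqrt{\epsilon/C}$, the factor $\gamma^{-2}$ is necessary once the realizability assumption of the DPO guarantee is relaxed by any positive total variation distance. Under exact realizability we show that it can be removed.

## 1 Introduction

A language model can score a given response much more easily than it can find its highest-scoring response. Huang et al. (2024) proposed this gap as an explanation for self-improvement. In their formulation, a learner draws $n$ prompts $x\sim\mu$, samples $N$ responses to each from a base model $\pi_{\rm base}$, and observes their likelihoods. It must output a *sharpened* model, one that concentrates on
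$$y^\star(x)=\arg\max_y\pi_{\rm base}(y\mid x).$$
The difficulty depends on a bound $C$ for the coverage coefficient $\mathbb E_x[1/\pi_{\rm base}(y^\star(x)\mid x)]$, and on the size of the model class $\Pi$.

They give two guarantees in this framework. Supervised fine-tuning (SFT) on best-of-$N$ responses reaches error $\epsilon$ from about $C\log|\Pi|/\epsilon^2$ samples, which is nearly optimal, but it uses $N\approx C/\epsilon$ responses for every prompt. A variant of DPO uses only $N=2$, but its bound carries a factor $\gamma^{-2}$, where $1+\gamma$ is the ratio between the two largest likelihoods. They regard some margin dependence as natural for reinforcement learning, and ask whether theirs is necessary. Their lower bound has constant margin and constrains only the product $nN$, so it does not decide the question.

Since $C/\epsilon$ can far exceed any affordable group size, we ask what is achievable for each fixed $N$.

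### 1.1 Our Perspective: Likelihoods Need a Reference Point

A single likelihood does not reveal whether a response is the best one, because the top likelihood varies between prompts. The learner needs a second good response to the *same* prompt.

Suppose the two leading responses each have probability about $\epsilon/C$, and let $b=N\epsilon/C\ll1$. A group contains one of them with probability about $b$, and both with probability about $b^2$. Seeing both settles their order. Seeing one can carry as little as $\gamma^2$ information. A group is therefore worth $b\gamma^2+b^2$.

If the losers are discarded, a decisive comparison survives only as a relative bias of $b$ in an event of probability $b$, so $b^2$ becomes $b^3$. An on-policy learner can instead supply one side of the comparison itself, and obtains $b$ whatever the margin. We prove that these three quantities govern sharpening for general model classes.

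### 1.2 Contributions

We assume unique maximizers, and that $\Pi$ contains a model that is sharpened on all but an $\alpha$ fraction of prompts. Every guarantee that returns a sharpened member of $\Pi$ presupposes such a model.

**Minimax rates (Sections 3.2 and 4).** For $\alpha=0$ and $b=\min\{1,N\epsilon/C\}$, the worst-case number of prompts is $\log|\Pi|$ times the following.

| Learner | General $N\ge 2$ and $\gamma\in[0,1]$ | $N=2$, $\gamma=0$ | Tight up to |
|---|---|---|---|
| Keeps winners only | $\dfrac1{\epsilon\,b\,(b+\gamma)^2}$ | $C^3/\epsilon^4$ | constants |
| Any offline algorithm | $\dfrac1{\epsilon\,b\,(b+\gamma^2)}$ | $C^2/\epsilon^3$ | constants |
| Online | $\dfrac1{\epsilon\,b}$ | $C/\epsilon^2$ | a logarithm |

For $N\ge3$, keeping the worst response together with the best does not improve the first row. We also give the rates for every $\alpha$, up to a logarithm on the term $\alpha/\gamma$.

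**The role of the margin (Section 3.3).** For offline algorithms with $N=2$ and $\gamma\ge\sqrt{\epsilon/C}$, the dependence $C/(\gamma^2\epsilon^2)$ in the DPO guarantee is necessary under arbitrarily small misspecification in total variation. Some relaxation is essential: under exact realizability we give a margin-free bound.

**Benefits of on-policy sampling (Section 4.3).** One on-policy response per prompt removes the margin, with no exploration bonus and no structural assumption on $\Pi$. Likelihood queries chosen in advance do not achieve this.

### 1.3 Related Work

The closest work is Huang et al. (2024). We use their framework, and their device of placing the hard prompts on a set of small mass. Fu et al. (2026) analyze iterated self-rewarding under exact realizability. Their upper bound on the error scales as $1/\gamma$, while their lower bound, of order $\sqrt{C\log|\Pi|/n}$ up to logarithms, has no margin dependence. To our knowledge, no earlier lower bound for sharpening grows as the margin shrinks.

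Song et al. (2024) and Kim et al. (2026) explain the advantages of online preference learning through the coverage that the algorithms require or acquire. Our separation has a different source, since comparisons are noiseless and the same coverage coefficient appears in all three rates. Best–worst pairs are used by Yuan et al. (2024) and Pace et al. (2024), and Pukdee et al. (2026) study Bradley–Terry reward learning from them.

Several of our tools are known. The weights in Eq. (1) are the logarithmic smoothing estimator of Sakhi et al. (2024) in product form; see also Gabbianelli et al. (2024). Learning from comparisons by self-play follows Dudík et al. (2015) and Swamy et al. (2024). Huang et al. (2025) use rejection sampling to simulate a policy from base samples. Our lower bounds combine Assouad's method (Tsybakov, 2009) with one nuisance parameter per prompt, in the spirit of Neyman and Scott (1948).

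**Notation.** The prompt space $\mathcal X$ and response space $\mathcal Y$ are finite. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, $a\wedge b=\min\{a,b\}$, and $s/0=\infty$ for $s>0$. We identify a map $f:\mathcal X\to\mathcal Y$ with a deterministic model.

## 2 Sharpening Algorithms for Small Groups

We introduce one algorithm for each row of the table. Each has a parameter $\lambda\in(0,1]$. We omit the prompt when it is clear from context.

### 2.1 Learning from Winners: Weighted-Winners

Let $y_i^{\rm BoN}$ be the most likely of the $N$ responses to $x_i$, with ties resolved by order of sampling. For a margin $\gamma\ge0$, put $\theta=\max\{\gamma,\lambda\}$ and
$$A(p)=1-(1-p)^N,\qquad G(p)=\log\Big(1+\frac{A(p)\wedge\theta}{\lambda}\Big),\qquad\psi(p)=\frac{G(p)}{A(p)}.$$
Given a class $\Pi$ of deterministic models, the algorithm returns
$$\hat f\in\arg\max_{f\in\Pi}\sum_{i=1}^n\psi\big(\pi_{\rm base}(y_i^{\rm BoN}\mid x_i)\big)\,\mathbb I\{f(x_i)=y_i^{\rm BoN}\}.$$

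### 2.2 Learning from Whole Groups: Offline-Duel

For base samples $y_1,\dots,y_B$ and a function $\phi:\mathcal Y\to[0,1]$, define
$$W_\pi(\phi)=\prod_{j=1}^B\Big(1+\frac\lambda B\,\frac{\pi(y_j)}{\pi_{\rm base}(y_j)}\,\phi(y_j)\Big).\tag{1}$$
Take $B=\lfloor N/2\rfloor$. For each prompt $x_i$ and each challenger $\pi'\in\Pi$, mark each of the first $B$ responses independently with probability $X/(1+X)$, where $X=\lambda\pi'(y)/(B\pi_{\rm base}(y))$.

If none is marked, set $D_i(\pi',\pi)=0$ for all $\pi$. Otherwise let $z$ be the most likely marked response, and use the next $B$ responses to compute
$$D_i(\pi',\pi)=\lambda-\log W_\pi\big(\mathbb I\{\pi_{\rm base}(\cdot)\ge\pi_{\rm base}(z)\}\big).$$
The algorithm returns $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\sum_iD_i(\pi',\pi)$.

### 2.3 Learning On-Policy: Online-Duel

Let $q_1$ be uniform on $\Pi$. On prompt $x_t$:

1. Draw $z_t$ from the mixture $\pi_t=\sum_\pi q_t(\pi)\pi$ and evaluate its base likelihood.
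2. Draw $B=N-1$ base responses. Let $\phi_t(y)$ be $1$, $\frac12$ or $0$ according as $\pi_{\rm base}(y)$ is above, equal to or below $\pi_{\rm base}(z_t)$.
3. Update $q_{t+1}(\pi)\propto q_t(\pi)W_\pi(\phi_t)$.

The algorithm returns $\hat\pi\sim q_t$ for a uniformly random $t\in\{1,\dots,n\}$.

## 3 A Statistical Framework for Fixed Group Size

### 3.1 Instances and Access Models

Let $Y^\star(x)$ be the set of most likely responses, and let $p^\star(x)$ be their likelihood. Define
$${\rm err}(\pi)=\mathbb P_{x\sim\mu,\,y\sim\pi(\cdot\mid x)}[y\notin Y^\star(x)],\qquad{\rm fail}(\pi)=\mathbb P_{x\sim\mu}\big[\pi(Y^\star(x)\mid x)\le\tfrac12\big].$$
The second quantity is the criterion in the lower bound of Huang et al. We always have ${\rm fail}\le2\,{\rm err}$, and the two coincide for deterministic models.

Throughout, $n,d\ge1$ and $N\ge2$ are integers, $C\ge2$, and $\gamma,\alpha\in[0,1]$.

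**Definition 3.1 (Admissible instance).** A pair $(\mu,\pi_{\rm base})$ is admissible for $\Pi$ if:

1. every prompt has a unique maximizer $y^\star(x)$, and $p^\star(x)\ge(1+\gamma)\pi_{\rm base}(y\mid x)$ for all $y\ne y^\star(x)$;
2. $\mathbb E_x[1/p^\star(x)]\le C$;
3. some $\pi^\circ\in\Pi$ has ${\rm fail}(\pi^\circ)\le\alpha$.

**Definition 3.2 (Access models).** The learner knows $\Pi$ and the parameters, and receives $n$ independent prompts from $\mu$.

- An *offline* learner sees $N$ base responses per prompt, with their likelihoods. This is the sample-and-evaluate framework of Huang et al.
- A *winner-only* learner sees just $y_i^{\rm BoN}$ and its likelihood.
- An *online* learner processes the prompts in order and makes $N$ queries at each. A query either draws a base response with its likelihood, or evaluates the likelihood of a chosen response.

The output may be any model, but it has no further access to $\pi_{\rm base}$.

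For each access model, the minimax risk is
$$\mathfrak M=\sup_{\mathcal X,\mathcal Y,\ |\Pi|\le2^d}\ \inf_{\text{learner}}\ \sup_{\text{admissible }(\mu,\pi_{\rm base})}\mathbb E[{\rm fail}(\hat\pi)].$$

### 3.2 Fundamental Limits

Our rates are expressed through the two ratios
$$u=d/n,\qquad v=C/N.$$
In this notation, the SFT guarantee of Huang et al. (Theorem 4.1) has order $u+v$. Define
$$\begin{aligned}\Phi_{\rm win}&=\alpha+u+\min\Big\{u^{1/4}v^{3/4}+\sqrt{\alpha v},\ \frac{\sqrt{uv}+\alpha}\gamma\Big\},\\ \Phi_{\rm off}&=\alpha+u+\min\Big\{u^{1/3}v^{2/3},\ \frac{\sqrt{uv}+\alpha}\gamma\Big\},\\ \Phi_{\rm on}&=\alpha+u+\sqrt{uv}.\end{aligned}$$

**Theorem 3.1 (Lower bounds for sharpening).** For all values of the parameters,
$$\mathfrak M_{\rm win}\gtrsim1\wedge\Phi_{\rm win}\qquad\text{and}\qquad\mathfrak M_{\rm off}\gtrsim1\wedge\Phi_{\rm off}.$$
When $\alpha=0$ and $N\ge3$, the first bound also holds for learners that additionally see the least likely response of each group and its likelihood.

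The first bound has a consequence even with unlimited data. As $n\to\infty$, a winner-only learner retains error of order at least $1\wedge\sqrt{\alpha C/N}\wedge(\alpha/\gamma)$. By Theorem 4.2 below, a learner that keeps the losers reaches $O(\alpha)$.

The next result covers chosen queries, at the cost of a logarithm in the class size.

**Proposition 3.2 (Chosen queries).** Keep $u=d/n$, but allow classes with $\log|\Pi|=O(d\log(Cn))$.

1. The minimax risk of online learners is $\gtrsim1\wedge\Phi_{\rm on}$.
2. For online learners whose queries depend only on the prompts and on internal randomness, it is $\gtrsim1\wedge\Phi_{\rm off}$.

### 3.3 Is the Margin Necessary?

Let $\pi^\star_\beta\propto\pi_{\rm base}^{1+1/\beta}$. Theorem 4.2 of Huang et al. assumes margin $\gamma$, sufficiently small $\beta$, realizability $\pi^\star_\beta\in\Pi$, and
$$\mathbb E_\pi[\pi/\pi_{\rm base}]\le C_{\rm conc},\qquad\mathbb E_{\pi_{\rm base}}[(\pi_{\rm base}/\pi)^\beta]\le C_{\rm loss}\qquad\text{for all }\pi\in\Pi.\tag{2}$$
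For constant confidence and sharpening threshold, it bounds the sample complexity of DPO by $\widetilde O\big(C_{\rm conc}\log^3(C_{\rm loss}|\Pi|)/(\gamma^2\epsilon^2)\big)$.

**Corollary 3.3 (Necessity under any misspecification).** Let $0<\epsilon\le2^{-10}$, $\gamma\ge\sqrt{\epsilon/C}$ and $\zeta\in(0,1)$. There are a class of size $2^d$ and a family of admissible instances, with $\alpha=0$ and $|\mathcal Y|=O(C/\epsilon)$, such that:

1. For all sufficiently small $\beta$, each instance satisfies (2) with $C_{\rm conc}=6C$ and $C_{\rm loss}=|\mathcal Y|$. Moreover, some $\pi\in\Pi$ is within total variation $\zeta$ of $\pi^\star_\beta$ at every prompt.
2. Any offline learner with $N=2$ and $\mathbb E[{\rm fail}(\hat\pi)]\le\epsilon$ on the whole family needs $n\gtrsim Cd/(\gamma^2\epsilon^2)$.

The bound does not depend on $\zeta$. Nevertheless, it fails at $\zeta=0$.

**Proposition 3.4 (Exact realizability).** Suppose that maximizers are unique, $\mathbb E_x[1/p^\star(x)]\le C$, and $\pi^\star_\beta\in\Pi$ for a known $\beta>0$. Then one base response per prompt suffices to output a deterministic model with $\mathbb E[{\rm err}]\le\sqrt{C\log|\Pi|/n}$.

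Exact realizability confines the base model to a known finite list, from which it can be identified by exact likelihood values. A class that merely contains a good sharpened model gives no such list.

## 4 Analysis of Sharpening Algorithms

We now show that the algorithms of Section 2 match the lower bounds. Throughout, $|\Pi|\le2^d$.

For an admissible instance, we may replace each member of $\Pi$ by its mode. The resulting class is deterministic and contains a model with ${\rm err}\le\alpha$.

### 4.1 Analysis of Weighted-Winners

**Theorem 4.1.** For any admissible instance and $\lambda\le1/2$, Weighted-Winners, run on the modes of $\Pi$, satisfies
$$\mathbb E[{\rm err}(\hat f)]\le3\alpha+4\lambda v+\frac{16\alpha}\theta\log\Big(1+\frac\theta\lambda\Big)+\frac{512\,u}{\lambda\theta^2}.$$

### 4.2 Analysis of Offline-Duel

The remaining two guarantees allow tied maximizers and stochastic classes, and need no margin. They require coverage of one comparator only.

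**Assumption 4.1.** Some $\pi^\circ\in\Pi$ satisfies ${\rm err}(\pi^\circ)\le\alpha$ and
$$\mathbb E_x\sum_{y\in Y^\star(x)}\frac{\pi^\circ(y\mid x)^2}{\pi_{\rm base}(y\mid x)}\le C.$$

This holds for every admissible instance after passing to modes.

**Theorem 4.2.** Under Assumption 4.1, Offline-Duel with $\lambda=1\wedge(u/v)^{1/3}$ satisfies
$$\mathbb E[{\rm err}(\hat\pi)]\le9\alpha+8u+35\,u^{1/3}v^{2/3}.$$

### 4.3 Benefits of On-Policy Sampling

Offline-Duel must wait for the base model to produce the opponent $z$, which happens on at most a $\lambda$ fraction of prompts. Online-Duel has an opponent on every prompt.

**Theorem 4.3.** Under Assumption 4.1, Online-Duel with $\lambda=1\wedge\sqrt{u/v}$ satisfies
$$\mathbb E[{\rm err}(\hat\pi)]\le6\alpha+6u+18\sqrt{uv}.$$

**Corollary 4.4 (Minimax rates).** We have $\mathfrak M_{\rm on}\lesssim1\wedge\Phi_{\rm on}$. If $\alpha=0$ or $\gamma=0$, then
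$$\mathfrak M_{\rm win}\asymp1\wedge\Phi_{\rm win},\qquad\mathfrak M_{\rm off}\asymp1\wedge\Phi_{\rm off}.$$
In general, these two upper bounds hold with the term $\alpha/\gamma$ multiplied by $\log(2+v/u)$.

Solving for $n$, with $\epsilon$ below an absolute constant, gives the table in Section 1.2. When $\alpha=\gamma=0$, an offline learner attains total cost $nN\asymp Cd/\epsilon^2$ only at $N\asymp C/\epsilon$. Online-Duel attains it for every $2\le N\le C/\epsilon$.

## 5 Conclusion

When the model class is only known to contain a sharpened model, small groups separate filtering, offline learning and on-policy learning by polynomial factors. We leave several questions open.

- *Rounds of adaptivity.* Online-Duel updates after every prompt, while queries fixed in advance give only the offline rate. How many batches suffice?
- *Computation.* Our algorithms enumerate $\Pi$, and our guarantees are statistical. Can the same rates be achieved with an optimization oracle?
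- *Logarithms.* A gap remains in the online class-size dependence and in the term $\alpha/\gamma$.

# Appendix: Proofs

## A Preliminaries

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts that $H$ is a metric, that $H^2$ is subadditive over products, and that ${\rm TV}^2\le H^2\le2\,{\rm TV}$.

**Lemma A.1.** If $\mathbb E[e^{U_\pi}]\le1$ for each $\pi\in\Pi$, then $\mathbb E[\max_\pi U_\pi]\le\log|\Pi|$.

**Proof.** By Jensen's inequality, $\mathbb E\max_\pi U_\pi\le\log\mathbb E\sum_\pi e^{U_\pi}$. ∎

Write $e_\pi(x)=1-\pi(Y^\star(x)\mid x)$. For the comparator in Assumption 4.1, put
$$\xi(x)=1\wedge\Big(e_{\pi^\circ}(x)+\frac\lambda B\sum_{y\in Y^\star(x)}\frac{\pi^\circ(y\mid x)^2}{\pi_{\rm base}(y\mid x)}\Big),\qquad\bar\xi=\mathbb E_x[\xi(x)]\le\alpha+\frac{\lambda C}B.$$

**Lemma A.2.** Fix $x$ and $\phi:\mathcal Y\to[0,1]$.

(a) For every $\pi$, $\mathbb E[W_\pi(\phi)]\le\exp(\lambda\,\mathbb E_{y\sim\pi}\phi(y))$.

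(b) If $\phi$ equals a constant $c$ on $Y^\star(x)$, then $\mathbb E[1/W_{\pi^\circ}(\phi)]\le\exp(-\lambda(c-\xi(x)))$.

**Proof.** The factors in (1) are independent. Each has mean at most $1+\frac\lambda B\mathbb E_\pi\phi$, which gives (a).

Part (b) is immediate when $\xi(x)=1$, since $W\ge1$. Otherwise let $X=\frac{\lambda c}B\frac{\pi^\circ(y)}{\pi_{\rm base}(y)}\mathbb I\{y\in Y^\star\}$. Each factor of $1/W$ is at most $1/(1+X)\le1-X+X^2$. Hence
$$\mathbb E[1/W]\le\exp(-B\,\mathbb EX+B\,\mathbb EX^2)\le\exp(-\lambda(c-\xi(x))).\qquad∎$$

## B Proofs from Section 3

### B.1 Construction

The construction has parameters $\Delta\in(0,1/32]$, integers $J,M\ge1$, and a distribution $\nu$ on the *levels* $\{0,\dots,J\}$. Levels are read modulo $J+1$. Put
$$p=\frac{2\Delta}C\le\frac1{32},\qquad a=Np=\frac{2\Delta}v,\qquad p_0=0,\qquad p_k=4^{k/J}p\quad(1\le k\le J).$$

**Responses.** There are two *candidates* $y_+,y_-$, together with $32$ *slack* responses and $F=\lceil4/p\rceil$ *fillers*. For a sign $\sigma$ and a level $k$, define a distribution as follows.

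| Response | Probability |
|---|---|
| $y_\sigma$ | $p_{k+1}$ |
| $y_{-\sigma}$ | $p_k$ |
| each slack response | $(16p-p_k-p_{k+1})/32\in[p/4,p/2]$ |
| each filler | $(1-16p)/F\in[p/10,p/4)$ |

Call the $34$ candidates and slack responses *rare*. Their total mass is always $16p$.

The maximizer is $y_\sigma$ when $k<J$ and $y_{-\sigma}$ when $k=J$. It has probability at least $p$. Since $4^{1/J}\ge1+1/J$, and $4^{1/J}\ge2$ for $J\le2$, the margin is at least $\gamma$ whenever $J\le\max\{2,1/\gamma\}$.

**Prompts and class.** One prompt $x_0$ has mass $1-\Delta$, and the base model always answers it with $y_+$. The other prompts form $d$ blocks of $M$ prompts, each prompt having mass $\Delta/(dM)$.

Draw an independent uniform sign $\sigma_j$ for each block, and an independent level $k_x\sim\nu$ for each prompt. A prompt $x$ in block $j$ uses the distribution with parameters $(\sigma_j,k_x)$. The coverage is at most $1+\Delta/p\le C$.

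For $\boldsymbol\sigma\in\{\pm\}^d$, let $f_{\boldsymbol\sigma}$ answer $y_+$ at $x_0$ and $y_{\sigma_j}$ on block $j$. Let $\Pi$ consist of these $2^d$ maps.

### B.2 Reduction to Testing

In the *idealized experiment*, the level is redrawn each time a prompt occurs. In that experiment, let ${\rm tv}_j$ be the total variation distance between the laws of the learner's transcript before and after flipping $\sigma_j$, averaged over $\boldsymbol\sigma$.

**Lemma B.1.** Suppose that
$$J\le\max\{2,1/\gamma\},\qquad\nu_J\le3/4,\qquad2\Delta\nu_J\le\alpha,\tag{3}$$
and that ${\rm tv}_j\le1/2$ for all $j$. Then the learner has $\mathbb E[{\rm fail}(\hat\pi)]\ge\Delta/16-o(1)$ on some admissible instance of the construction. Here $o(1)\to0$ as $M\to\infty$, uniformly over learners.

**Proof.** Draw a test prompt $x\sim\mu$. Except with probability $(n+1)^2/M$, no block prompt occurs twice among $x_1,\dots,x_n,x$. Up to $o(1)$, we may therefore work in the idealized experiment.

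Suppose $x$ lies in block $j$. The events $\hat\pi(y_+\mid x)>1/2$ and $\hat\pi(y_-\mid x)>1/2$ are disjoint, so
$$\mathbb P[\hat\pi(y_{\sigma_j}\mid x)\le1/2]\ge(1-{\rm tv}_j)/2\ge1/4.$$
Independently, the level of $x$ is below $J$ with probability at least $1/4$, and then $y_{\sigma_j}$ is the maximizer. The Bayes risk is thus at least $\Delta/16-o(1)$.

Finally, ${\rm fail}(f_{\boldsymbol\sigma})$ is $\Delta$ times the fraction of block prompts at level $J$. It is zero if $\nu_J=0$. Otherwise it is at most $2\Delta\nu_J$ with probability $1-o(1)$, by the law of large numbers. So the instance is admissible with probability $1-o(1)$. ∎

For offline and winner-only learners, let $Q_\pm$ be the law of the observation at one prompt with sign $\pm$ and level $k\sim\nu$. Subadditivity gives
$${\rm tv}_j^2\le\frac\Delta u\,H^2(Q_+,Q_-).\tag{4}$$

### B.3 Information in One Group

Define $\mathcal E(\nu)=\sum_{k=0}^J(\sqrt{\nu_k}-\sqrt{\nu_{k-1}})^2$.

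**Lemma B.2.**

(a) For offline learners, $H^2(Q_+,Q_-)\lesssim a\,\mathcal E(\nu)+a^2$.

(b) For winner-only learners, $H^2(Q_+,Q_-)\lesssim a\,\mathcal E(\nu)+a^3$. For $N\ge3$, this also holds when the worst response is revealed.

(c) If $8aJ\le1$, there is a $\nu$ with $\nu_J\le2/(J+2)$ for which the winner-only laws $Q_+$ and $Q_-$ are equal.

**Proof.** (a) Outcomes containing no candidate have the same probability under both signs. Outcomes with at least two rare samples have total probability at most $\binom N2(16p)^2$ under either sign, so they contribute $O(a^2)$.

Every remaining outcome has one candidate and $N-1$ fillers. Suppose the candidate is $y_+$, with likelihood $p_k$, and let $w$ be the probability of the filler sequence. This outcome has probability $\nu_{k-1}p_kw$ under $Q_+$ and $\nu_kp_kw$ under $Q_-$. The case of $y_-$ is symmetric. Summing over positions, candidates, levels and fillers gives a contribution of at most $8a\,\mathcal E(\nu)$.

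(b) A non-candidate wins exactly when no candidate appears, and these outcomes have the same probabilities under both signs.

For $1\le k\le J$, the winner is $y_+$ with likelihood $p_k$ with probability $\nu_{k-1}A(p_k)$ under $Q_+$, and with probability $\nu_k\kappa_kA(p_k)$ under $Q_-$. Here $\kappa_k$ is the probability, under parameters $(-,k)$, that $y_-$ is absent given that $y_+$ appears. A union bound over the position of $y_-$ shows that both appear with probability at most $Np_{k+1}A(p_k)$. Thus $1-4a\le\kappa_k\le1$. Using $A(p_k)\le4a$, we obtain
$$H^2(Q_+,Q_-)=2\sum_{k=1}^JA(p_k)\big(\sqrt{\nu_{k-1}}-\sqrt{\kappa_k\nu_k}\big)^2\le16a\big(\mathcal E(\nu)+16a^2\big).\tag{5}$$

Now reveal the worst response, with ties resolved by order of sampling. If a candidate wins and some filler is present, the worst response is a uniform filler independent of the winner. Modify the experiment to report such a filler whenever a candidate wins. The modified laws have exactly the distance in (5).

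The modification matters only if all $N$ samples are rare. It therefore moves each law by at most $(16p)^N\le(16p)^3\lesssim a^3$ in total variation. The triangle inequality for $H$ completes (b).

(c) Define $\nu$ by $\nu_{k-1}=\kappa_k\nu_k$ for $1\le k\le J$, and normalize. The sum in (5) vanishes. Also $\nu_k\ge(1-4aJ)\nu_J\ge\nu_J/2$ for every $k$, so $1\ge(1+J/2)\nu_J$. ∎

Besides the prior in (c), we use two others.

- The *uniform* prior has $\mathcal E=0$ and $\nu_J=1/(J+1)$.
- For $J\ge2$, the *tent* prior is $\nu_k\propto\min\{k,J-k\}^2$. It has $\nu_0=\nu_J=0$. Its normalizer is $\Theta(J^3)$, so $\mathcal E\lesssim J^{-2}$.

### B.4 Proof of Theorem 3.1

Let $s=\max\{\sqrt{uv},\alpha\}$, and put
$$T=\min\{u^{1/3}v^{2/3},\,s/\gamma\}\ \ \text{(offline)},\qquad T=\min\{\sqrt{sv},\,s/\gamma\}\ \ \text{(winner-only)}.$$
In both cases $\Phi\le\alpha+u+2T$. It suffices to apply Lemma B.1 with $\Delta=c\alpha$, with $\Delta=c(1\wedge u)$ and with $\Delta=c(1\wedge T)$, for a small absolute constant $c$.

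**The term $\alpha$** (when $\alpha>0$). Take $J=1$ and the uniform prior, so that (3) holds. The parameters $(+,0)$ and $(-,1)$ give the same distribution, as do $(+,1)$ and $(-,0)$. Hence ${\rm tv}_j=0$ in every access model.

**The term $u$.** Take $J=2$ and the tent prior. In every access model, ${\rm tv}_j$ is at most the probability that block $j$ is visited, which is at most $\Delta/u\le c$.

**The term $T$.** Take $J=\max\{2,\lfloor T/s\rfloor\}$, so that $T/(2s)\le J\le\max\{2,1/\gamma\}$. In the offline case, note that
$$\Delta a^2=4\Delta^3/v^2\le4c^3u.\tag{6}$$
We distinguish three cases.

*Case 1: $s=\sqrt{uv}$.* Use the tent prior, for which (3) holds. Then
$$\Delta a\,\mathcal E(\nu)\lesssim\frac{\Delta^2}v\cdot\frac{s^2}{T^2}\le c^2u.$$
For winner-only learners, $T^4\le uv^3$, so $\Delta a^3=8\Delta^4/v^3\le8c^4u$. For offline learners we have (6). In both cases, Lemma B.2 and (4) give ${\rm tv}_j\le1/2$.

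This is the only case that arises when $\alpha=0$, so the claim about best–worst pairs follows too.

*Case 2: $s=\alpha$, offline.* Use the uniform prior. Then $2\Delta\nu_J\le2\Delta/J\le4c\alpha$, so (3) holds. Since $\mathcal E=0$, Lemma B.2(a), (4) and (6) give ${\rm tv}_j\le1/2$.

*Case 3: $s=\alpha$, winner-only.* We may assume $T\ge2\alpha$, since otherwise the term $\alpha$ suffices. Then $J\le T/\alpha$, and
$$8aJ\le16c\,T^2/(v\alpha)\le16c\le1.$$
The prior of Lemma B.2(c) gives ${\rm tv}_j=0$. It also satisfies $\nu_J\le1/2$ and $2\Delta\nu_J\le4\Delta/J\le8c\alpha$, so (3) holds. ∎

### B.5 Proof of Proposition 3.2

Relabel the responses in each block $j$ by an independent uniform permutation $\tau_j$ of $\mathcal Y$. Let $\Pi$ consist of all maps that answer $y_+$ at $x_0$ and are constant on each block. Lemma B.1 holds with the same proof when ${\rm tv}_j$ is also averaged over the permutations.

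The arguments for the terms $\alpha$ and $u$ are unchanged. Terms smaller than $u$ can be ignored, so we may assume $\Delta\gtrsim1/n$. This gives $\log|\Pi|=d\log|\mathcal Y|\lesssim d\log(Cn)$.

Call a query *rare* if it draws or names a rare response.

**Part 1.** Take $J=2$ and the tent prior. The transcripts for the two values of $\sigma_j$ can be coupled to agree until the first rare query in block $j$.

Condition on the prompts, and let $K$ be the number of queries in that block. Until a rare query occurs, the set of rare labels is conditionally uniform among the labels not yet seen there. For $t\le|\mathcal Y|/2$, the $t$-th query is therefore the first rare one with probability at most $\max\{16p,68/|\mathcal Y|\}\le17p$.

So a rare query occurs with probability at most $17pK$. This bound is trivially true when $K>|\mathcal Y|/2\ge2/p$. Taking expectations,
$${\rm tv}_j\le17pNn\Delta/d=34\Delta^2/(uv).$$
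Choose $\Delta=c(1\wedge\sqrt{uv})$.

**Part 2.** Condition on the prompts, the queries and the permutations. Observations at different prompts are then independent in the idealized experiment. We may assume that the responses named at any one prompt are distinct.

The number of rare queries at a prompt has a law that depends on neither the sign nor the level. We split the squared Hellinger distance according to this number.

- Outcomes with no rare query contribute zero.
- Outcomes with at least two contribute at most twice their probability.
- Outcomes whose only rare query is a base sample contribute at most $8a\,\mathcal E(\nu)$, as in Lemma B.2(a).
- Outcomes whose only rare query is a named response contribute at most $\mathcal E(\nu)$. Indeed, naming $y_+$ returns $p_k$ with probability $\nu_{k-1}$ or $\nu_k$, according to the sign. The case of $y_-$ is symmetric, and a slack response has the same law under both signs.

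Now average over $\tau_j$. Each query is rare with probability at most $16p$, and any two are both rare with probability at most $(16p)^2$. The average squared distance is thus $O(a\,\mathcal E(\nu)+a^2)$. By Jensen's inequality, (4) holds with this average, and the offline argument of Section B.4 applies. ∎

### B.6 Proof of Corollary 3.3

Take $\Delta=32\epsilon$, $J=\max\{2,\lfloor1/\gamma\rfloor\}$ and the tent prior. Since $N=2$, we have $a\lesssim\epsilon/C\le\gamma^2$. Lemma B.2(a) then gives
$$\Delta H^2(Q_+,Q_-)\lesssim\gamma^2\epsilon^2/C.$$
If $n\le c\,Cd/(\gamma^2\epsilon^2)$, then (4) and Lemma B.1 give risk at least $2\epsilon-o(1)$. This exceeds $\epsilon$ for large $M$.

On the block prompts, mix each $f_{\boldsymbol\sigma}$ with weight $\zeta/2$ on the uniform distribution. This affects neither admissibility nor the lower bound.

The tent prior avoids levels $0$ and $J$, so every response to a block prompt has base probability at least $p/10$. Every $\pi\in\Pi$ therefore satisfies
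$$\mathbb E_\pi[\pi/\pi_{\rm base}]\le1+10\Delta/p\le6C,\qquad\mathbb E_{\pi_{\rm base}}[(\pi_{\rm base}/\pi)^\beta]\le(2|\mathcal Y|/\zeta)^\beta.$$
The last quantity is at most $|\mathcal Y|$ for small $\beta$. Finally, $\pi^\star_\beta$ is within total variation $|\mathcal Y|(1+\gamma)^{-1/\beta}$ of $f_{\boldsymbol\sigma}$ at every prompt, and this is at most $\zeta/2$ for small $\beta$. ∎

### B.7 Proof of Proposition 3.4

For $\pi\in\Pi$, let $\tilde\pi\propto\pi^{\beta/(1+\beta)}$. One of these models is $\pi_{\rm base}$. Select any $\tilde\pi$ that reproduces all observed likelihoods, and output its mode $\hat f$.

Let $R(x)$ be the set of responses on which $\tilde\pi$ and $\pi_{\rm base}$ differ, and let $g(\tilde\pi)=\mathbb E_x[\pi_{\rm base}(R(x)\mid x)]$. A fixed $\tilde\pi$ is consistent with the data with probability at most $e^{-ng(\tilde\pi)}$. Apply Lemma A.1 with $U=ng(\tilde\pi)$ for consistent models and $U=-\infty$ for the others. The selected model then has $\mathbb E[g]\le\log|\Pi|/n$.

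By normalization, $\tilde\pi$ and $\pi_{\rm base}$ give $R(x)$ the same mass. Suppose $\hat f(x)\ne y^\star(x)$.

- If $y^\star(x)\in R(x)$, this mass is at least $p^\star(x)$.
- Otherwise $\tilde\pi(\hat f(x))\ge\tilde\pi(y^\star(x))=p^\star(x)>\pi_{\rm base}(\hat f(x))$. So $\hat f(x)\in R(x)$, and the mass is again at least $p^\star(x)$.

Thus $\mathbb E[p^\star(x)\,\mathbb I\{\hat f(x)\ne y^\star(x)\}]\le\log|\Pi|/n$. The Cauchy–Schwarz inequality and the coverage bound finish the proof. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

Let $f^\circ$ be a mode with ${\rm err}(f^\circ)\le\alpha$. Let $S_f$ be the score of $f$ on one prompt, and put $Z_f=S_{f^\circ}-S_f$ and $\ell=\log(1+\theta/\lambda)$.

**Second moment.** A response of likelihood $q$ wins with probability at most $A(q)$. Since $\log(1+t)\le t\wedge\sqrt t$, we get
$$0\le S_f\le1/\lambda,\qquad\mathbb E[S_f\mid x]\le\ell,\qquad\mathbb E[S_f^2\mid x]\le\sup_{q>0}\frac{G(q)^2}{A(q)}\le\frac1\lambda.$$
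As $Z_f=0$ wherever $f$ and $f^\circ$ agree, $\mathbb E[Z_f^2]\le2({\rm err}(f)+\alpha)/\lambda$.

**Mean.** Consider a prompt with $f^\circ(x)=y^\star(x)\ne f(x)$. Write $p=p^\star(x)$, $q=\pi_{\rm base}(f(x)\mid x)$ and $\kappa=(1-p)^{N-1}$. Since $N\ge2$, we have $\kappa\le\sqrt{1-A(p)}\le1-A(p)/2$.

The maximizer wins with probability $A(p)$. The response $f(x)$ can win only if it appears and the maximizer does not. This has probability
$$\int_0^qN(1-p-t)^{N-1}\,dt\le\kappa\int_0^qN(1-t)^{N-1}\,dt=\kappa A(q).$$
Therefore
$$\mathbb E[Z_f\mid x]\ge G(p)-\kappa G(q)\ge\max\{(1-\kappa)G(p),\ G(p)-G(q)\}\ge0.$$

We claim that this is at least $\theta/8$ when $A(p)\ge\lambda$. In that case $G(p)\ge1/2$. If $A(p)\ge\theta$ or $\kappa\le1/2$, the first term in the maximum is at least $\theta/4$. Otherwise $\lambda\le A(p)<\theta=\gamma$ and $\kappa>1/2$. Concavity of $A$ then gives
$$G(p)-G(q)=\log\frac{\lambda+A(p)}{\lambda+A(q)}\ge\frac{A(p)-A(q)}{2A(p)}\ge\frac{N\kappa(p-q)}{2Np}\ge\frac\gamma8,$$
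which proves the claim.

Next, $A(p)\ge Np/(1+Np)$ and $\lambda\le1/2$, so $A(p)<\lambda$ implies $Np<2\lambda$. By Markov's inequality, such prompts have mass at most $2\lambda v$. On prompts where $f^\circ$ errs, $\mathbb E[Z_f\mid x]\ge-\ell$. Altogether,
$$\mathbb E[Z_f]\ge\frac\theta8\big({\rm err}(f)-\alpha-2\lambda v\big)-\alpha\ell.$$

**Conclusion.** Let $\eta=\lambda\theta/32$, so that $|\eta Z_f|\le1$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$\log\mathbb E[e^{-\eta Z_f}]\le-\frac{\eta\theta}{16}\Big({\rm err}(f)-3\alpha-4\lambda v-\frac{16\alpha\ell}\theta\Big)=:-h(f).$$
Apply Lemma A.1 to $U_f=nh(f)-\eta\sum_iZ_{f,i}$. By the choice of $\hat f$, we have $\sum_iZ_{\hat f,i}\le0$. Hence $\mathbb E[h(\hat f)]\le u$, which rearranges to the stated bound. ∎

### C.2 Proof of Theorem 4.2

Fix a prompt. For any challenger, a union bound shows that some response is marked with probability at most $\lambda$.

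For the challenger $\pi^\circ$, the probability that no maximizer is marked equals $\mathbb E[1/W_{\pi^\circ}(\mathbb I_{Y^\star})]$. By Lemma A.2(b), the opponent $z$ exists and lies in $Y^\star(x)$ with probability at least
$$1-e^{-\lambda(1-\xi(x))}\ge\lambda(1-\xi(x))/2.$$

The second half of the group is independent of $z$. By Lemma A.2(a), $\mathbb E[e^{-D(\pi^\circ,\pi)}\mid x,z]$ is always at most $1$. When $z\in Y^\star(x)$, it is at most $e^{-\lambda e_\pi(x)}\le1-\lambda e_\pi(x)/2$. Since $(1-\xi)e_\pi\ge e_\pi-\xi$, we obtain
$$\mathbb E[e^{-D(\pi^\circ,\pi)}]\le\exp\big(-\lambda^2({\rm err}(\pi)-\bar\xi)/4\big).\tag{7}$$

For any challenger $\pi'$, Lemma A.2(b) with $c=1$ gives $\mathbb E[e^{D(\pi',\pi^\circ)}\mid x,z]\le e^{\lambda\xi(x)}\le1+2\lambda\xi(x)$. The opponent exists with probability at most $\lambda$, so
$$\mathbb E[e^{D(\pi',\pi^\circ)}]\le\exp(2\lambda^2\bar\xi).\tag{8}$$

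Let $S=\sum_iD_i$. The definition of $\hat\pi$ gives $S(\pi^\circ,\hat\pi)\le\max_{\pi'}S(\pi',\pi^\circ)$. Applying Lemma A.1 first with (7) and then with (8),
$$\frac{n\lambda^2}4\big(\mathbb E[{\rm err}(\hat\pi)]-\bar\xi\big)\le\log|\Pi|+\mathbb E[S(\pi^\circ,\hat\pi)]\le2\log|\Pi|+2n\lambda^2\bar\xi.$$
Since $B\ge N/3$, this yields $\mathbb E[{\rm err}(\hat\pi)]\le9\alpha+27\lambda v+8u/\lambda^2$. Substituting $\lambda$ completes the proof. ∎

### C.3 Proof of Theorem 4.3

Let $Z_t=\sum_\pi q_t(\pi)W_\pi(\phi_t)$. Since $q_{n+1}(\pi^\circ)\le1$,
$$\sum_{t=1}^n\log W_{\pi^\circ}(\phi_t)\le\log|\Pi|+\sum_{t=1}^n\log Z_t.\tag{9}$$
Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, and put $\varepsilon_t={\rm err}(\pi_t)$.

On $Y^\star(x_t)$, the function $\phi_t$ equals $\frac12+\frac12\mathbb I\{z_t\notin Y^\star(x_t)\}$. Lemma A.2(b) and Jensen's inequality give
$$\mathbb E_t[\log W_{\pi^\circ}(\phi_t)]\ge\lambda\Big(\frac12+\frac{\varepsilon_t}2-\bar\xi\Big).$$

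By Lemma A.2(a) and Jensen's inequality, $\mathbb E_t[Z_t]\le\mathbb E_t[e^{\lambda\phi_t(y)}]$, where $y$ and $z_t$ are independent draws from $\pi_t(\cdot\mid x_t)$. Their likelihoods differ with probability at most $2\varepsilon_t$, and the two strict orders are equally likely. Since $\cosh(\lambda/2)-1\le\lambda/6$ for $\lambda\le1$,
$$\mathbb E_t[\log Z_t]\le\frac\lambda2+\log\big(1+2\varepsilon_t(\cosh(\lambda/2)-1)\big)\le\frac\lambda2+\frac{\lambda\varepsilon_t}3.$$

Substituting both bounds into (9) gives $\frac\lambda6\sum_t\mathbb E[\varepsilon_t]\le\log|\Pi|+n\lambda\bar\xi$. Since $B\ge N/2$,
$$\mathbb E[{\rm err}(\hat\pi)]=\frac1n\sum_t\mathbb E[\varepsilon_t]\le6\alpha+12\lambda v+\frac{6u}\lambda.$$
Substituting $\lambda$ completes the proof. ∎

### C.4 Proof of Corollary 4.4

The lower bounds are Theorem 3.1, and the online upper bound is Theorem 4.3. For winner-only learners we apply Theorem 4.1 in two ways.

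First, ignore the margin, so that $\theta=\lambda$, and take $\lambda=\frac12\wedge\big((u/v)^{1/4}+(\alpha/v)^{1/2}\big)$. The error is
$$O\big(\alpha+u+u^{1/4}v^{3/4}+\sqrt{\alpha v}\big).$$

Second, for $\gamma>0$, take $\lambda=\frac12\wedge(\sqrt{u/v}/\gamma)$, so that $\lambda v\le\sqrt{uv}/\gamma$. If $\lambda=1/2$, the other terms are $O(\alpha+u)$. Otherwise $u/(\lambda\theta^2)\le\sqrt{uv}/\gamma$ and $\log(1+\theta/\lambda)\le\log(2+v/u)$. In either case the error is
$$O\Big(\alpha+u+\frac{\sqrt{uv}+\alpha\log(2+v/u)}\gamma\Big).$$

A winner-only learner uses whichever choice has the smaller bound. An offline learner uses the better of the second choice and Theorem 4.2. ∎
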